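# Causes of Events in Random Causal Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopkins tested his algorithms for the original Halpern–Pearl definition of actual cause on random causal worlds. We ask which events are causes in such a world. We take $n$ variables with $D\ge2$ values each, where all but the first few have a uniformly random table and $L\ge2$ parents chosen uniformly among the earlier variables. For fixed $L$ and $D$ we find a threshold exponent $\beta$ and a constant $\theta\in(0,1)$. The probability that the $j$th variable is a cause of the last tends to $\theta$ when $j\ll n^\beta$, and to $0$ when $j\gg n^\beta$. In both ranges an $O(n\log n)$ algorithm, which never gives a wrong answer, settles the query with probability tending to one. For binary variables the algorithm covers every $j$, and we obtain the limit law of the number of causes. With two binary parents, $\theta=2/3$ and the expected number of causes is asymptotically about $4.41\,n^{1/5}$.

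## Introduction

Under the definition of (Halpern & Pearl 2001), deciding actual cause is $\Sigma_2^P$-complete, and NP-complete for binary variables (Eiter & Lukasiewicz 2001). The search algorithms of (Hopkins 2002) were evaluated by drawing a random network, filling its tables at random, and asking whether the first variable is a cause of the last. That paper reports how long the answers took to find. It does not ask what the answers are. How often is the answer yes, how many causes does a random event have, and is exponential search needed at all?

This paper answers these questions when each variable has a fixed number $L$ of uniformly chosen parents and the domain size is fixed. We identify a constant $\lambda\in(1,L)$, which acts as the number of parents that matter for causation. With probability tending to one, the last variable has either very few causes or on the order of $n^{1-1/\lambda}$ of them. In the second case almost every sufficiently early variable is a cause, and a single path certifies this.

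Earlier polynomial-time results, such as those of (Eiter & Lukasiewicz 2002), assume a tree or a decomposition of bounded width. We assume neither. For the later, modified definition of cause, there are approximate algorithms (Reyd, Diaconescu, & Dessalles 2025) and an exact exponential one that was also tested on random models (Woydt et al. 2026). We know of no earlier theorem on the typical answer to a query about actual cause in a random network, or on its typical cost.

The closest probabilistic work is (Janson 2023); see also (Burghart 2026). Answering a question of Knuth, Janson finds the limit law of the number of ancestors of the last variable, which has order $n^{1-1/L}$. By our results, the causes are a vanishing fraction of these. We borrow his backward exposure of the graph and his branching approximation near the last vertex. The main new difficulty is that causation is not a reachability property. A path may need contradictory contingencies, and a cause may be carried by no single path.

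## Formal Description of the Problem

We use the notation of (Hopkins 2002). A *causal world* is a recursive causal model together with a value $\mathbf u$ of its exogenous variables. The endogenous variables $V_1,\dots,V_n$ are listed in topological order, and $F_k$ is the table of $V_k$. All domains are $\{0,\dots,D-1\}$. Every endogenous argument of a table is called a parent, even if the table happens to ignore it. The value of $Y$ under an intervention $\mathbf w$ is $Y_{\mathbf w}(\mathbf u)$.

**Definition 1** *Let $X\ne Y$ have actual values $x$ and $y$. We say that $X$ is a* cause *of $Y$ if there are a set $\mathbf W$ of endogenous variables other than $X$, a value $\mathbf w$ of $\mathbf W$, and a value $x'$ of $X$ such that:*

*(a) $Y_{x'\mathbf w}(\mathbf u)\ne y$.*

*(b) $Y_{x\mathbf w\mathbf z}(\mathbf u)=y$ for every set $\mathbf Z$ of endogenous variables disjoint from $\mathbf W\cup\{X\}$, where $\mathbf z=\mathbf Z(\mathbf u)$.*

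This is the definition of (Halpern & Pearl 2001) for single variables, where minimality is automatic. The variables in $\mathbf Z$ are said to be *reset*.

**Definition 2** *Fix $L,D\ge2$ and $m\ge L$. In a* random world, *$V_1,\dots,V_m$ form an arbitrary fixed causal world. Each later $V_k$ independently receives a uniformly random list of $L$ distinct parents among $V_1,\dots,V_{k-1}$, and a table with independent uniform entries. The number of causes of $V_n$ is denoted $N_n$.*

Hopkins proposes each edge with probability $P_E$ and keeps at most $L$ parents, without saying which. Suppose they are kept uniformly at random and $P_E>0$ is fixed. Condition on the first $m$ equations, and on every later variable having at least $L$ proposals. The result is Def. 2. The latter event has probability tending to one as $m\to\infty$, uniformly in $n$. Our limiting probabilities and distributions do not depend on $m$, so they hold for this generator too. Other rules, such as keeping the nearest parents, are not covered.

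From now on we subtract from each variable its actual value, modulo $D$, so that **every actual value is $0$**. In a random world the tables $F_k$, $k>m$, are then uniform among the tables with $F_k(0,\dots,0)=0$. This holds conditionally on the graph and the earlier tables, so independence is preserved. Each such table has probability $\kappa=D^{1-D^L}$.

The letter $C$ denotes constants that depend only on $L,D,m$ and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

## Two Tests for Arbitrary Worlds

We begin with a sufficient condition and a necessary condition for causation. Neither involves randomness.

An *alarm set* is a nonempty subset of $\{1,\dots,D-1\}$. Let $\mathcal A$ be the collection of alarm sets. A *type* is a subset of $\mathcal A$, and $\tau^*$ is the type whose only member is $\{1,\dots,D-1\}$.

Consider an edge $P\to V$. Write the table of $V$ as $F(p,\mathbf s)$, where $\mathbf s$ is a value of the other parents, called the *side parents*. The edge defines a relation $R$ on $\mathcal A$:
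$$B'\,R\,B\quad\text{iff}\quad B'=\{p:F(p,\mathbf s)\in B\}\ \text{ for some }\mathbf s.$$
For types $\sigma$ and $\tau$, put
$$R\tau=\{B':B'RB\text{ for some }B\in\tau\},\qquad \sigma R=\{B:B'RB\text{ for some }B'\in\sigma\}.$$
The map $\tau\mapsto R\tau$ is the recursion that (Eiter & Lukasiewicz 2002) use for causal trees, and Lem. 4 is one direction of their argument.

**Definition 3** *A path $P_0\to\dots\to P_\ell$ with edge relations $R_1,\dots,R_\ell$* transmits *if $R_1\cdots R_\ell\tau^*\neq\emptyset$. It is* clean *if its variables and the side parents of its edges, listed with multiplicity, are all distinct.*

**Lemma 4** *If a clean path from $X$ to $Y$ transmits, then $X$ is a cause of $Y$.*

**Proof** Choose alarm sets $B_0,\dots,B_\ell=\{1,\dots,D-1\}$ with $B_{i-1}R_iB_i$, witnessed by side values $\mathbf s_i$. Since the path is clean, these values together form an intervention $\mathbf w$ on variables off the path. Any $x'\in B_0$ puts every $P_i$ in $B_i$, which gives (a). If $X=0$, then by induction no $P_i$ lies in $B_i$, whether or not it is reset, because $0\notin B_i$. This gives (b). ∎

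The converse fails, even if cleanness is not required.

**Example** Let $D=3$, let $A$ and $X$ be roots with actual value $0$, and let brackets denote truth values. Put
$$P=[A\ne0]\,(1+[X\ne0]),\quad Q_1=[P\ne0],\quad Q_2=[A\ne0][P\ne1],\quad Y=[Q_1\ne0][Q_2\ne0].$$
Set $A=1$. Then $X=1$ gives $Y=1$. Under $X=0$ and any resets, $P$ is $0$ or $1$, so one of $Q_1,Q_2$ is $0$. Thus $X$ is a cause of $Y$. Yet neither path transmits. Through $Q_1$, the preimage at $X$ is empty or the whole domain. Through $Q_2$, the preimage at $P$ is empty or $\{0,2\}$.

A necessary condition must therefore give special treatment to variables where paths meet.

**Definition 5** *The* sweep *labels $V_n,V_{n-1},\dots,V_1$ with types, starting with $\tau^*$ for $V_n$. A variable is* live *if its label is nonempty, and* dead *otherwise. A live variable with label $\tau$ sends each parent the* message *$R\tau$, possibly empty, where $R$ is the relation of the edge. Dead variables send nothing. The label of $V_k$, $k<n$, is:*

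1. *$\emptyset$, if it receives no nonempty message;*
2. *the message it receives, if it receives exactly one;*
3. *$\mathcal A$, in all other cases.*

For bounded domains and numbers of parents, the sweep takes linear time.

**Theorem 6** *Every cause of $V_n$ is live.*

**Proof** Let $\mathbf W,\mathbf w,x'$ witness that $V_j$ is a cause. Clearly $V_n\notin\mathbf W$. For $k\ge j$ and a value $\mathbf c$ of $V_1,\dots,V_k$, let $\Phi_k(\mathbf c)$ be the following statement: if these variables are set to $\mathbf c$ and the later members of $\mathbf W$ are set as in $\mathbf w$, then some choice of resets among the remaining variables makes $V_n\ne0$. Thus $\Phi_n(\mathbf c)$ says that $c_n\ne0$, and
$$\Phi_{k-1}(\mathbf c)=\begin{cases}\Phi_k(\mathbf c,\mathbf w(V_k))&\text{if }V_k\in\mathbf W,\\ \Phi_k(\mathbf c,F_k(\mathbf c))\vee\Phi_k(\mathbf c,0)&\text{otherwise.}\end{cases}$$
A *section* of $\Phi_k$ at $V_i$ is the set of values of $c_i$ that satisfy $\Phi_k$, for some fixed values of the other coordinates. The label of $V_i$ *at stage $k$* is computed from the messages of $V_{k+1},\dots,V_n$ alone. Labels can only grow as $k$ decreases. We prove the following for all $i\le k$, by downward induction on $k$:

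(I) If $i<n$ and $V_i$ has received no message by stage $k$, then $\Phi_k$ does not depend on $c_i$.

(II) Every section of $\Phi_k$ at $V_i$ that omits $0$ is a union, possibly empty, of members of the label of $V_i$ at stage $k$.

Both are clear for $k=n$. If $V_k\in\mathbf W$, then $\Phi_{k-1}$ is a restriction of $\Phi_k$ and inherits both properties. If $V_k\notin\mathbf W$ is dead, then by (II) every nonempty section at $V_k$ contains $0$. Hence $\Phi_{k-1}(\mathbf c)=\Phi_k(\mathbf c,0)$, again a restriction.

Now let $V_k\notin\mathbf W$ be live. If $V_i$ is not a parent of $V_k$, then (I) persists. So does (II), since each section of $\Phi_{k-1}$ at $V_i$ is a union of two sections of $\Phi_k$.

If $V_i$ is a parent, it receives a message $\mu$, and (I) is vacuous. Let $S$ be a section of $\Phi_{k-1}$ at $V_i$ that omits $0$. Write $\mathbf c^p$ for its fixed coordinates together with $c_i=p$, and let $B=\{v:\Phi_k(\mathbf c^0,v)\}$. As $0\notin S$, neither $0$ nor $F_k(\mathbf c^0)$ lies in $B$. By (II), $B$ is a union of members of the label of $V_k$. It follows that $B'=\{p:F_k(\mathbf c^p)\in B\}$ is a union of members of $\mu$. There are three cases.

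- If $\mu$ is the first message to $V_i$, then (I) gives $S=B'$.
- If all messages to $V_i$ so far, including $\mu$, are empty, then (II) shows that $\Phi_k(\mathbf c^p,v)$ implies $\Phi_k(\mathbf c^0,v)$. Hence $S\subseteq B'=\emptyset$.
- Otherwise the new label is $\mathcal A$, and (II) is automatic.

This completes the induction. Finally, fix $V_1,\dots,V_{j-1}$ at their values under $\mathbf w$. By Def. 1, the resulting section of $\Phi_j$ at $V_j$ contains $x'$ and omits $0$. By (II), $V_j$ is live. ∎

**Example** In the Desert Traveler story of (Hopkins 2002), death is the disjunction of dehydration and poison intake, and no poison is actually drunk. Changing the intake cannot avert death, so that variable receives only an empty message. Hence the sweep rules out the poisoning as a cause. Hopkins's W-projection, which looks only at the graph, cannot do this.

## The Transmission Rate

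In a random world, one constant governs both tests. Let $R,R_1,R_2,\dots$ be the edge relations of independent random tables. For types $\sigma,\tau$ define
$$p_\ell(\sigma,\tau)=\Pr[\sigma\cap R_1\cdots R_\ell\tau\ne\emptyset],\qquad p_\ell=p_\ell(\mathcal A,\mathcal A).$$

**Lemma 7** *The limit $\rho=\lim p_\ell^{1/\ell}$ exists and is positive. There are functions $g,h$ on types, vanishing at $\emptyset$ and otherwise taking values in $[\kappa^2,1/\kappa]$, such that*
$$\mathbb E\,g(R\tau)\le\rho\,g(\tau),\qquad \mathbb E\,h(\sigma R)\ge\rho\,h(\sigma).$$

**Proof** Take alarm sets $B',B$ and a value $v\in B$. The table that returns $v$ when $p\in B'$, and $0$ otherwise, shows that
$$\Pr[B'RB]\ge\kappa.\tag{1}$$
Splitting a chain of relations gives $p_{\ell+r}\le p_\ell p_r$. Joining two chains by (1) gives $p_{\ell+r+1}\ge\kappa p_\ell p_r$, so the sequence $\kappa p_{\ell-1}$ is supermultiplicative. Fekete's lemma, applied to both sequences, shows that $\rho$ exists and that $\rho^\ell\le p_\ell\le\rho^{\ell}/\kappa$. Also $\rho\ge\kappa$.

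For nonempty $\sigma,\tau$, (1) gives $\kappa^2p_{\ell-2}\le p_\ell(\sigma,\tau)\le p_\ell$. Thus
$$g(\tau)=\liminf_\ell\rho^{-\ell}p_\ell(\mathcal A,\tau),\qquad h(\sigma)=\limsup_\ell\rho^{-\ell}p_\ell(\sigma,\mathcal A)$$
have the stated range. The two inequalities follow by taking the lower and upper limit, respectively, in the finite averages $p_{\ell+1}(\mathcal A,\tau)=\mathbb E\,p_\ell(\mathcal A,R\tau)$ and $p_{\ell+1}(\sigma,\mathcal A)=\mathbb E\,p_\ell(\sigma R,\mathcal A)$. ∎

The number $\rho$ is computable, being the spectral radius of the finite chain $\tau\mapsto R\tau$ restricted to nonempty types. We set
$$\lambda=L\rho,\qquad\beta=1-1/\lambda.$$
The role of $\lambda$ resembles that of the mean sensitivity $L/2$ in random Boolean networks (Derrida & Pomeau 1986).

The *ancestral tree* is the infinite rooted tree in which every node has $L$ parents of its own and an independent random table. Let $E_r$ be the event that some path of length $r$ into the root transmits. These events decrease with $r$. Let $E$ be their intersection, and put $\theta=\Pr[E]$.

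**Lemma 8** *We have $1<\lambda<L$ and $0<\theta<1$. If $D=2$, then*
$$\rho=1-\tfrac12\left(\tfrac34\right)^{2^{L-1}-1}.$$

**Proof** The zero table has empty relations, so $\rho,\theta\le1-\kappa$.

If $D=2$ there is only one alarm set. Call an edge *open* if its relation is nonempty, that is, if $F(0,\mathbf s)=0$ and $F(1,\mathbf s)=1$ for some $\mathbf s$. These events are independent over $\mathbf s$. They have probability $1/2$ for $\mathbf s=\mathbf 0$ and $1/4$ otherwise. A path transmits iff all its edges are open, which gives the formula. So $\lambda>L/2\ge1$, and the transmitting paths form a supercritical branching process.

If $D\ge3$, give the root the target $1$. At a node with target $b\ne0$, keep a parent if $F(p,\mathbf 0)=b$ for some $p$, and give it the least such $p$ as its target. Parents are kept independently with probability $1-(1-1/D)^{D-1}\ge5/9$. Kept paths transmit, since with all side values $0$ the successive preimages contain the targets and omit $0$. Hence $\lambda\ge5L/9>1$, and the kept paths form a supercritical branching process. ∎

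We will also need to count paths.

**Lemma 9** *Fix $z>0$. For $m\le j<k$, the expected sum of $z^{\text{length}}$ over the paths from $V_j$ to $V_k$ is $O(k^{Lz-1}j^{-Lz})$. With high probability, no path in the world is longer than $C\log n$.*

**Proof** A given earlier variable is a parent of $V_i$ with probability $L/(i-1)$. Summing over the sets of intermediate variables gives
$$\frac{Lz}{k-1}\prod_{j<i<k}\Bigl(1+\frac{Lz}{i-1}\Bigr),$$
which has the stated bound. For the second claim, take $z=2$, sum over $j$ and $k$, and apply Markov's inequality. The first $m$ variables add at most $m$ edges to a path. ∎

## Backward Analysis

Rule 3 of the sweep gives away information whenever messages collide. The next lemma shows that this does not move the threshold.

**Lemma 10** *Let $j<n$. The probability that $V_j$ is live, and the probability that more than $2j$ variables are live, are both at most $C(n^\beta/j)^\lambda$.*

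**Proof** By enlarging $C$ we may assume $j\ge m$. We reveal the world during the sweep. When a variable is found to be live, we reveal its table. When we reach $V_k$, we reveal which messages are addressed to it.

Let *time $k$* be the moment just before we reach $V_k$, and call a message *pending* if its recipient is still unknown. Given the history at time $k$, the pending messages of each sender go to distinct, uniformly chosen variables among $V_1,\dots,V_k$. Different senders are independent. So a given message reaches $V_k$ with probability $1/k$, and two given messages do so with probability at most $1/k^2$.

Let $G_k$ be the sum of $g$ over the pending messages, and let $Q_k$ count the live variables after $V_k$. At most $LQ_k$ messages are pending, and at most $G_k/\kappa^2$ of them are nonempty.

Consider the step at $V_k$, where $k>j$. Deliveries remove expected weight $G_k/k$. If $V_k$ receives a single message $\mu$, it sends expected weight at most $\lambda g(\mu)$, by Lem. 7. Rule 3 applies with probability at most $CG_kQ_k/k^2$, and then at most $L/\kappa$ is sent. Therefore
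$$\mathbb E[G_{k-1}\mid\text{history}]\le G_k\Bigl(1+\frac{\lambda-1}k+\frac{CQ_k}{k^2}\Bigr).$$
Now $G_{n-1}\le L/\kappa$, the count $Q_k$ only grows during the sweep, and $\sum_{k>j}j/k^2\le1$. Iterating, for $k\ge j$ we get $\mathbb E[G_k\mathbf 1_{Q_k\le j}]\le C(n/k)^{\lambda-1}$. Hence
$$\Pr[V_k\text{ is live and }Q_k\le j]\le Cn^{\lambda-1}k^{-\lambda}.\tag{2}$$
If $Q_j>j$, the event in (2) occurs for at least $j$ indices $k$ with $j<k<n$. Markov's inequality gives
$$\Pr[Q_j>j]\le\frac Cj\sum_{k>j}n^{\lambda-1}k^{-\lambda}\le Cn^{\lambda-1}j^{-\lambda}.$$
Since $\beta\lambda=\lambda-1$ and at most $j+Q_j$ variables are live, this is the second claim. Adding (2) for $k=j$ gives the first. ∎

## Forward-Growth Approach

To find clean paths, we grow a *forward tree* from $V_j$. Initially it contains only $V_j$, with type $\mathcal A$. A variable is *occupied* if it is in the tree or is a side parent of a tree edge.

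Examine the variables $V_k$ with $k>\max(j,m)$ in increasing order. Suppose that one parent $P$ of $V_k$ is in the tree, with type $\sigma$, and that the other parents are unoccupied. Let $R$ be the relation of $P\to V_k$. If $\sigma R\ne\emptyset$, attach $V_k$ to $P$ with type $\sigma R$. This takes linear time, and every path of the tree is clean.

**Lemma 11** *For every $\varepsilon>0$ there are $A,\delta>0$ with the following property. If $t\le n$ and $j\le t^\beta/A$, then with probability at least $1-\varepsilon$, every alarm set belongs to the types of at least $\delta t$ tree variables among $V_1,\dots,V_t$.*

**Proof** After $V_k$ has been examined, let $T_k$ be the size of the tree and $H_k$ the sum of $h$ over its types. At most $LT_k$ variables are occupied. Fix a tree variable and a place in the parent list of $V_{k+1}$. The probability that it fills that place, and that the other parents are unoccupied, is at least $(1-L^2T_k/k)/k$. These events are disjoint. By Lem. 7, the increment $\Delta=H_{k+1}-H_k$ satisfies
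$$\mathbb E[\Delta\mid\text{past}]\ge\frac{\lambda H_k}k\Bigl(1-\frac{L^2T_k}k\Bigr),\qquad 0\le\Delta\le a:=1/\kappa.\tag{3}$$

First we get the tree started. Put $T^*=\lceil2\kappa^{-3}\rceil$ and $k_1=\max(m,2L^2T^*)$. While $k\ge k_1j$ and $T_k<T^*$, (1) shows that $V_{k+1}$ is attached with conditional probability at least $\kappa/(2k)$. Let $t_0=Aj$, with $A$ a large integer. Up to $t_0$, these lower bounds sum to at least $(\kappa/2)\ln(A/k_1)$. By comparison with independent trials, $T_{t_0}\ge T^*$ with probability at least $1-\varepsilon/3$ when $A$ is large. In that case $H_{t_0}\ge2a$. Condition on such a past.

For $k\ge t_0$ put $\phi_k=1/(H_k-a)$. Then
$$\phi_{k+1}-\phi_k=-\frac{\Delta\,\phi_k}{H_k-a+\Delta}\le-\frac{\Delta\,\phi_k}{H_k}.$$
Since $T_k\phi_k\le2/\kappa^2$, (3) gives $\mathbb E\phi_{k+1}\le(1-\lambda/k)\,\mathbb E\phi_k+C/k^2$. Hence
$$\mathbb E\phi_t\le C\Bigl(\frac{t_0}t\Bigr)^\lambda+C\sum_{k<t}\frac1{k^2}\Bigl(\frac{k+1}t\Bigr)^\lambda\le\frac Ct,$$
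because $t_0\le t^\beta$ and $\lambda>1$. By Markov's inequality, $T_t\ge\kappa H_t\ge\delta't$ except with probability $\varepsilon/3$, for some $\delta'>0$ independent of $A$.

Finally, fix an alarm set $B$. By (1), each newly attached variable has $B$ in its type with probability at least $\kappa$, given the past and given that it is attached. Compare the first $\lfloor\delta't/2\rfloor$ attachments with independent trials. The probability that they all occur, and that fewer than $\kappa\delta't/4$ of them contain $B$, tends to $0$ as $t\to\infty$. As $t\ge A$, a large $A$ makes the sum of these probabilities over $B$ at most $\varepsilon/3$. ∎

We can now state the algorithm. To *test* a path is to return YES if it is clean and transmits.

```
Algorithm Decide(world, j):
1. Run the sweep. If V_j is dead, return NO.
2. From V_j, repeatedly move to a child that sent a nonempty
   message, until V_n is reached. Test this path.
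3. Grow the forward tree from V_j.
4. For every path of at most log_L(log n) edges from a tree
   variable to V_n, prefix the tree path from V_j and test.
5. Return UNKNOWN.
```

By Lem. 4 and Thm. 6, YES and NO are always correct. Step 4 tests $O(\log n)$ paths, each in linear time, so the algorithm takes $O(n\log n)$ operations.

**Lemma 12** *If $j=o(n^\beta)$, then Decide returns YES with probability at least $\theta-o(1)$.*

**Proof** *The neighborhood of $V_n$.* Give the root of the ancestral tree position $1$. Give each parent of a node the position of that node times an independent uniform number in $(0,1)$. In the random world, the parent indices of $V_k$, divided by $k$, converge to independent uniform numbers as $k\to\infty$. So to any fixed depth, the ancestors of $V_n$ are distinct with high probability. Their tables, and their indices divided by $n$, converge jointly in distribution to the tables and positions of the ancestral tree.

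For $K>1$, let the *frontier* consist of the first node on each ray from the root whose position is at most $1/K$. It is almost surely finite, since the expected number of depth-$r$ nodes with position above $1/K$ is at most $(L\ln K)^r/r!$. Its least depth tends to infinity with $K$. Let $\zeta_K$ count the frontier nodes whose path to the root transmits.

The event $E$ implies $\zeta_K\ge1$. Conversely, $\zeta_K\ge1$ implies $E_r$ once the least depth is at least $r$. Hence $\Pr[\zeta_K\ge1\text{ and not }E]\to0$ as $K\to\infty$.

Fix an integer $q\ge1$. The tables of the frontier nodes play no part in $\zeta_K$. If the $\zeta_K$ counted nodes all have the zero table, then $E$ fails. So
$$\kappa^q\Pr[1\le\zeta_K<q]\le\Pr[\zeta_K\ge1\text{ and not }E],$$
and it follows that $\Pr[\zeta_K\ge q]\to\theta$ as $K\to\infty$.

*Joining the two ends.* Fix $\varepsilon,q,K$ and put $t=\lfloor n/K\rfloor$. Reveal the ancestors of $V_n$ with index above $t$, together with their tables and that of $V_n$. For each edge entering them from $V_1,\dots,V_t$, reveal only that it comes from this set. Call these *frontier edges*. With probability $\Pr[\zeta_K\ge q]-o(1)$, the revealed part is a tree of depth less than $\log_L\log n-1$, and at least $q$ frontier edges begin transmitting paths to $V_n$.

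The number of frontier edges is bounded in probability. Their tails are independent of the equations of $V_1,\dots,V_t$. Up to an error $o(1)$ in total variation, the tails are independent and uniform on these variables.

For large $n$ we have $j\le t^\beta/A$. So with probability at least $1-\varepsilon-o(1)$, the conclusions of Lem. 9 and Lem. 11 hold for $V_1,\dots,V_t$. For each of the $q$ transmitting paths, choose an alarm set in its type $R_1\cdots R_\ell\tau^*$. With probability at least $1-(1-\delta)^q-o(1)$, one of these paths starts at a tree variable whose type contains the chosen set. Prefixing the tree path gives a transmitting path from $V_j$ to $V_n$.

Each half of this path is clean if the tails are distinct. The whole path is therefore clean unless the tail of one frontier edge lies on the tree path to the tail of another, or is a side parent of that tree path. For a given pair of edges, this has probability $O(\log n/t)=o(1)$.

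So the algorithm returns YES with probability at least $\Pr[\zeta_K\ge q]-\varepsilon-(1-\delta)^q-o(1)$. Let $K\to\infty$, then $q\to\infty$, then $\varepsilon\to0$. ∎

These lemmas give our main result.

**Theorem 13** *In the random world of Def. 2, with $L,D,m$ fixed:*

*(a) For every $j<n$, $V_j$ is a cause of $V_n$ with probability at most $C(n^\beta/j)^\lambda$.*

*(b) If $j=o(n^\beta)$, and in particular if $j=1$, this probability tends to $\theta$.*

*(c) If $\omega\to\infty$ and $\omega=o(n^{\beta/2})$, then*
$$\Pr[N_n\le\omega]\to1-\theta,\qquad\Pr[n^\beta/\omega\le N_n\le\omega n^\beta]\to\theta.$$

*(d) If $j/n^\beta$ tends to $0$ or to $\infty$, then Decide settles the query with high probability.*

**Proof** Part (a), and part (d) for $j/n^\beta\to\infty$, follow from Thm. 6 and Lem. 10.

Let $S$ be the event that some variable of index at most $n^\beta$ is live. Fix $r$. With probability $1-\Pr[E_r]-o(1)$, the ancestors of $V_n$ to depth $r$ are distinct and have indices above $n^\beta$, and no path of length $r$ into $V_n$ transmits.

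On this event, every live variable lies at depth less than $r$ and is labelled with the type of its path to $V_n$. To see this, argue by induction along the sweep. The next live variable is a parent of an earlier one, so it lies at depth at most $r$ and receives exactly one message. Its path therefore transmits, and its depth is less than $r$.

So on this event $S$ fails and $N_n\le L^r$. Letting $r\to\infty$ gives
$$\limsup\Pr[S]\le\theta,\qquad\liminf\Pr[N_n\le\omega]\ge1-\theta.\tag{4}$$

For $j=o(n^\beta)$ and large $n$,
$$\{\text{YES}\}\subseteq\{V_j\text{ is a cause}\}\subseteq\{V_j\text{ is live}\}\subseteq S.$$
By Lem. 12 and (4), all four probabilities tend to $\theta$. This proves (b) and the rest of (d).

The convergence holds along every such sequence $j$, so it is uniform over $j\le J=\lceil2n^\beta/\omega\rceil$. Thus the expected number of non-causes among $V_1,\dots,V_J$, counted on the event $S$, is $o(J)$. Hence $\Pr[N_n\ge n^\beta/\omega]\ge\theta-o(1)$. Summing the smaller of $1$ and the bound in (a) gives $\mathbb EN_n=O(n^\beta)$, so $N_n\le\omega n^\beta$ with high probability. The two events in (c) are disjoint for large $n$, and (4) completes the proof. ∎

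## Binary Worlds

When $D=2$ we can also describe the range where $j$ has order $n^\beta$. Let $\xi$ be the number of open edges into a node with a random table, so that $\mathbb E\xi=\lambda$.

As a function of $\ln K$, the count $\zeta_K$ from Lem. 12 is a continuous-time branching process. It starts with $\xi$ particles. Each lives for a standard exponential time, and is then replaced by an independent copy of $\xi$ particles. For bounded offspring with mean $\lambda>1$, it is classical (Athreya & Ney 1972, Ch. III) that
$$\Xi=\lim_{K\to\infty}K^{1-\lambda}\zeta_K$$
almost surely exists, is finite, and is positive unless the process dies out.

**Theorem 14** *In the random world of Def. 2, with $D=2$ and $L,m$ fixed:*

*(a) In distribution, and with convergence of the means,*
$$\frac{N_n}{n^\beta}\to\frac{\pi/\lambda}{\sin(\pi/\lambda)}\,\Xi^{1/\lambda}.$$

*(b) For fixed $y>0$, the probability that $V_{\lfloor yn^\beta\rfloor}$ is a cause of $V_n$ tends to $\mathbb E[\Xi/(\Xi+y^\lambda)]$.*

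*(c) Decide settles the query with high probability, uniformly in $j<n$.*

If every edge were open, the formula in (a) would be the one in (Janson 2023, Thm. 1.4). The quantity $\Psi$ below comes from the differential equation in his proof.

**Proof** *Almost all live variables are causes.* With only one alarm set, the path found in step 2 always transmits. So if $V_j$ is live and is not certified, it begins an unclean transmitting path.

Let $j\ge n^\beta/\log n$, and condition on a given sequence of variables forming a path of length $\ell$ from $V_j$ to $V_n$. It transmits with probability $\rho^\ell$, independently of its side parents. Each side parent is uniform over at least $j-1$ variables, so the path is unclean with probability at most $C\ell^2/j$. By Lem. 9 with $z=\rho$, the expected number of unclean transmitting paths from $V_j$ of length at most $C\log n$ is at most
$$C(n^\beta/j)^\lambda(\log n)^2/j.$$
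This tends to $0$ uniformly, and its sum over these $j$ is $O((\log n)^{\lambda+2})$. Longer paths are absent with high probability. Together with Thm. 13(d), this proves (c). It also shows that with high probability only $o(n^\beta)$ live variables are not causes. For the limits in distribution and in (b), we may therefore count live variables instead.

*One step of the sweep.* Use the exposure of Lem. 10. Let $M_k$ be the number of nonempty pending messages at time $k$, and put $u_k=M_k/k$. All expectations in this step are conditional on the history.

The number $I$ of these messages that reach $V_k$ is a sum of independent indicators, one per sender. Each has mean at most $L/k$, and the total mean is $u_k$. Hence, for large $k$,
$$\Pr[V_k\text{ is live}]=\Pr[I\ge1]=(1-e^{-u_k})(1+O(1/k)).\tag{5}$$
The increment $\Delta=u_{k-1}-u_k$ satisfies $(k-1)\Delta=u_k-I+\xi\mathbf 1_{I\ge1}$, with $\xi$ independent of $I$. Therefore
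$$\mathbb E\Delta=(1-e^{-u_k})\bigl(\lambda/k+O(k^{-2})\bigr),\qquad\mathbb E\Delta^2\le Cu_k/k^2.$$

Let $f(u)=\ln(e^u-1)$. Then $f'(u)=1/(1-e^{-u})\le1+1/u$ and $|f''(u)|\le u^{-2}$. Put $\Psi_k=f(u_k)+\lambda\ln k$, and call a step *large* if $|\Delta|>u_k/2$. On any other step, Taylor's formula gives
$$\Psi_{k-1}-\Psi_k=f'(u_k)(\Delta-\mathbb E\Delta)+O(k^{-2})+O(\Delta^2/u_k^2).\tag{6}$$

*$\Psi$ is nearly constant.* Fix $b,\varepsilon,\eta\in(0,1)$ and a large $K$, and let $t=\lfloor n/K\rfloor$. As in Lem. 12, $M_t$ converges in distribution to $\zeta_K$. If $M_t=0$, no further variable is live. Condition instead on a history with $x=K^{1-\lambda}M_t\in[b,1/b]$. Then $e^{\Psi_t}=(1+o(1))\,xn^{\lambda-1}$.

Follow the sweep from time $t$ down to time $\varepsilon n^\beta$. Stop early after a large step, or when $|\Psi_k-\Psi_t|>\eta$. Below, $C'$ may depend on $b$ and $\varepsilon$, but not on $K$. Before stopping, $e^{u_k}-1$ is within a factor $3$ of $x(n^\beta/k)^\lambda$. Thus $(n^\beta/k)^\lambda/C'\le u_k\le C'$, and over the steps taken,
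$$\sum_k\frac1{k^2u_k}\le C'n^{1-\lambda}\sum_{k\le t}k^{\lambda-2}\le C'K^{1-\lambda}.$$
Three quantities are each at most $C'/(k^2u_k)$: the probability of a large step, the variance of the first term of (6), and the mean of $\Delta^2/u_k^2$. The first terms of (6) are martingale differences. By Doob's and Markov's inequalities, we stop early with probability at most $C'\eta^{-2}K^{1-\lambda}+o(1)$.

*Counting.* We have $1-e^{-u_k}=e^{\Psi_k}/(e^{\Psi_k}+k^\lambda)$. If we do not stop early, the conditional probability (5) is therefore within a factor $e^{\eta+o(1)}$ of
$$\frac x{x+(k/n^\beta)^\lambda}$$
throughout the range. The number of live variables in the range differs from the sum of the probabilities (5) by a martingale. Its unconditional variance is at most the expected number of live variables, which is $O(n^\beta)$ by Lem. 10. So the difference is negligible on the scale $n^\beta$.

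The number of live variables above $t$ is bounded in probability, and at most $\varepsilon n^\beta$ lie below the range. Let $n\to\infty$, then $K\to\infty$, then $b,\varepsilon,\eta\to0$. The histories with $x\ne0$ and $x\notin[b,1/b]$ have vanishing probability, because $0<\Xi<\infty$ on survival. This gives (b). It also gives the convergence in distribution in (a), since
$$\int_0^\infty\frac{x\,dy}{x+y^\lambda}=\frac{\pi/\lambda}{\sin(\pi/\lambda)}\,x^{1/\lambda}.$$
Finally, the second bound of Lem. 10 makes $N_n/n^\beta$ uniformly integrable, as $\lambda>1$. So the means converge. ∎

**Corollary 15** *Let $L=D=2$. Then $V_1$ is a cause of $V_n$ with probability tending to $2/3$, and in distribution*
$$\frac{N_n}{n^{1/5}}\to\frac{4\pi}{5\sin(\pi/5)}\Bigl(\frac32\,\gamma\Bigr)^{4/5}.$$
*Here $\gamma$ is a sum of $0$, $1$ or $2$ independent standard exponential variables, with probabilities $1/3$, $1/2$ and $1/6$ respectively. Moreover, $\mathbb EN_n\sim cn^{1/5}$ with $c\approx4.41$.*

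**Proof** Of the eight tables with $F(0,0)=0$, the zero table has no open edge. AND, OR and XOR have two, and the other four have one. So $\lambda=5/4$.

Each particle starts a birth-and-death process with birth rate $3/8$ and death rate $1/8$. The normalized limit of such a process is $0$ with probability $1/3$, and is otherwise exponential with mean $3/2$ (Athreya & Ney 1972, Ch. III). Of the $\xi$ initial particles, the number whose lines survive is $0$, $1$ or $2$ with probabilities $1/3$, $1/2$ and $1/6$. Hence $\theta=2/3$ and $\Xi=\frac32\gamma$. Now apply Thm. 13(b) and Thm. 14(a), using $\mathbb E\gamma^{4/5}=\frac45\Gamma(9/5)$. ∎

## Conclusions

For random worlds with uniformly chosen parents and fixed $L$ and $D$, we have located the causes of the last event and determined their number up to order, with an exact limit law in the binary case. Hopkins identifies two sources of complexity, the search over contingencies and the search over resets. For his query in these worlds, both can be avoided with high probability: a linear-time sweep refutes the claim, or one clean path proves it.

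Two questions remain. For $D\ge3$ and $j$ of order $n^\beta$, we have proved neither a limit for the probability of causation nor a guarantee for the algorithm. Our two-path example suggests that single paths may not suffice there. Also, our guarantee holds with high probability only, and we do not know whether an exact algorithm can achieve polynomial expected time.
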